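\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{The gap between strong driver sets and zero forcing sets\\
for weighted graphs with zero diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a simple graph with $n$ vertices and zero forcing number $Z(G)$. We call a set of vertices a strong driver set if inputs at these vertices control the system on $G$ for every symmetric system matrix with zero diagonal and arbitrary non-zero weights on the edges. Maks showed that such a set need not be a zero forcing set.

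In this paper we determine how much smaller it can be. Among the graphs with a strong driver set of size $k\leq n/2$, the largest zero forcing number is $\frac{n+k}{2}-\Theta(\frac{n}{k})$, with absolute implied constants. The largest number of inputs that a zero diagonal can save on $n$ vertices is $\frac{n}{2}-\Theta(\sqrt{n})$. For trees with $n\geq k+2$ vertices and a strong driver set of size $k$, the largest zero forcing number is exactly $k+\lfloor \frac{n-k}{4}\rfloor$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple, undirected graph with $n$ vertices. We write $\Sym(G)$ for the family of real symmetric matrices whose non-zero off-diagonal entries correspond exactly to the edges of $G$, and $\Sym_{0}(G)$ for the subfamily with zero diagonal. A non-empty set $S\subseteq V$ determines the input matrix $B_{S}$ with columns $\mathbf{e}_{i}$, $i\in S$. By a theorem of Monshizadeh, Zhang and Camlibel \cite{MZC}, the pair $(X,B_{S})$ is controllable for every $X\in \Sym(G)$ precisely when $S$ is a zero forcing set. So $Z(G)$ inputs are needed when the diagonal is unknown.

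Maks \cite{Maks} argued that $\Sym_{0}(G)$ is the more natural family for a simple graph. We call $S$ a \textit{strong driver set} if $(X,B_{S})$ is controllable for every $X\in \Sym_{0}(G)$, and we denote the minimum size of such a set by $D_{0}(G)$. In the terminology of \cite{Maks} a strong driver set is of type I if it is a zero forcing set and of type II otherwise. Maks found all minimal driver sets of type II for the path and cycle graphs. On those graphs they offer new positions for the inputs, but their size is still $Z(G)$. This raises the question of how many inputs a set of type II can save on other graphs.

The closest earlier results concern zero-diagonal matrices that are not required to be symmetric. For that larger family, $S$ guarantees controllability if and only if it is both a loop forcing set and a skew forcing set \cite[Theorem 5.5]{TD}; see also \cite{CM,Jia}.\footnote{In loop forcing a white vertex without white neighbours may also turn black. In skew forcing a white vertex may also force its only white neighbour.} An inequality of Bre\v{s}ar et al.\ \cite{Bresar}, in the form given by Lin \cite[Proposition 2.3]{Lin}, says that $Z(G)\leq (n+k)/2$ if $G$ has a skew forcing set of size $k$. For either kind of forcing separately it is easy to make $Z(G)$ large. The centre of a star is a loop forcing set while $Z(G)=n-2$. In a complete graph with a leaf attached to each vertex every set is a skew forcing set while $Z(G)\geq n/2-1$. But both graphs have $D_{0}(G)=Z(G)$, up to at most one input. The difficulty is to control the zero and the non-zero eigenvalues from one small set.

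In this paper we prove the following.

\begin{itemize}
\item If $G$ has a strong driver set of size $k$, then
\begin{equation*}
Z(G)\leq \frac{n+k}{2}-\frac{n-k}{8k-2}
\end{equation*}
(Theorem \ref{upper}). This holds although such a set need not be a skew forcing set.

\item For all $1\leq k\leq n$ there is a connected graph with $n$ vertices, a strong driver set of size $k$ and
\begin{equation*}
Z(G)\geq \frac{n+k}{2}-\frac{7n}{k}-\frac{17}{2}
\end{equation*}
(Theorem \ref{lower}). Hence the leading term above is best possible, and so is the order of the correction term for $k\leq n/2$.

\item The maximum of $Z(G)-D_{0}(G)$ over all graphs with $n$ vertices is $n/2-\Theta(\sqrt{n})$ (Theorem \ref{gap}).

\item On a tree a strong driver set of size $k$ saves at most $\lfloor (n-k)/4\rfloor$ inputs, and this is attained for all $n\geq k+2$ (Theorem \ref{trees}).
\end{itemize}

We do not determine the constant factors in the terms of order $n/k$ and $\sqrt{n}$. The controllability proofs for our extremal graphs make no use of symmetry, so all four results also hold for the non-symmetric zero-diagonal family.

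Section 2 collects the tools that we need. Section 3 contains the upper bound for general graphs and section 4 deals with trees. In section 5 we construct the graphs that match the general bound.

\section{Preliminaries and notations}

\subsection{Controllability}

By the Popov-Belevitch-Hautus (PBH) test, $(X,B_{S})$ is controllable if and only if no eigenvector of $X^{T}$ vanishes on $S$. Hence $S$ is a strong driver set if and only if, for all $X=[x_{ij}]\in \Sym_{0}(G)$ and all $\lambda$, the equations
\begin{equation}
\sum_{j\in N(i)}x_{ij}v_{j}=\lambda v_{i}\qquad (i\in V)  \label{row}
\end{equation}
have no non-zero solution $\mathbf{v}$ that vanishes on $S$. Here $N(i)$ is the set of neighbours of $i$. We refer to (\ref{row}) as the equation at $i$.

\subsection{Graphs and zero forcing}

We put $N[i]=N(i)\cup \{i\}$ and write $G[F]$ for the subgraph induced by $F\subseteq V$. A clique is a set of pairwise adjacent vertices, and an independent set is a set of pairwise non-adjacent vertices.

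Colour the vertices of $S$ black and the others white. A black vertex $x$ whose only white neighbour is $y$ may \textit{force} $y$ to become black. If all of $V$ can be made black by such steps then $S$ is a zero forcing set, and $Z(G)$ is the smallest size of such a set \cite{AIM,BG}.

A \textit{fort} \cite{FH} is a non-empty set $F\subseteq V$ such that no vertex outside $F$ has exactly one neighbour in $F$. If there are white vertices but no force is possible, then the white vertices form a fort.

\subsection{Forcing sequences}

An arc $x\rightarrow y$ is an edge $\{x,y\}$ directed from its tail $x$ to its head $y$.

\begin{definition}
A forcing sequence is a sequence of arcs $x_{1}\rightarrow y_{1},\ldots ,x_{m}\rightarrow y_{m}$ such that $y_{j}\notin N[x_{i}]$ whenever $i<j$. The maximum length of a forcing sequence of $G$ is denoted by $f(G)$.
\end{definition}

The heads of a forcing sequence are distinct, and so are the tails. The forces made from a zero forcing set, in chronological order, form a forcing sequence. Conversely, if only the heads of a forcing sequence are white, then its arcs can be carried out as forces in the given order. Therefore
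\begin{equation}
Z(G)=n-f(G).  \label{duality}
\end{equation}
This is the duality between zero forcing and Z-Grundy domination from \cite{Bresar}. The following properties are immediate from the definition. The second one is the familiar reversal of forcing chains \cite{Barioli2010}.

\begin{enumerate}
\item[F1.] A subsequence of a forcing sequence is a forcing sequence of every induced subgraph that contains its arcs.

\item[F2.] Reversing both the order and the direction of the arcs of a forcing sequence gives a forcing sequence.

\item[F3.] If $x\rightarrow y$ and $x'\rightarrow y'$ are different arcs of a forcing sequence and $y'\in N[x]$, then $x'\rightarrow y'$ precedes $x\rightarrow y$. In particular, $y'\in N[x]$ and $y\in N[x']$ cannot both hold.

\item[F4.] A forcing sequence has at most one arc inside any clique. If every vertex of a set $P$ is adjacent to every vertex of a set $Q$, it has at most one arc from $P$ to $Q$.
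\end{enumerate}

\section{Strong driver sets on general graphs}

We begin with an example which shows that bounds for skew forcing sets do not apply directly to $\Sym_{0}(G)$.

\begin{example}
Take a triangle on $\{1,2,3\}$ and add the edges $\{1,4\}$, $\{2,5\}$, $\{4,6\}$, $\{5,7\}$, $\{4,8\}$ and $\{5,9\}$. Let $S=\{8,9\}$. Skew forcing from $S$ stops after colouring $4$ and $5$. Now let $\mathbf{v}$ solve (\ref{row}) and vanish on $S$, so that $v_{4}=v_{5}=0$. If $\lambda \neq 0$ we find successively $v_{6}=v_{7}=0$, $v_{1}=v_{2}=0$ and $v_{3}=0$. If $\lambda =0$ then $\mathbf{v}$ vanishes on the triangle, whose block has determinant $2x_{12}x_{13}x_{23}\neq 0$, and then $v_{6}=v_{7}=0$. Hence $S$ is a strong driver set.
\end{example}

It is known that forts are the supports of null vectors of matrices in $\Sym(G)$; see for instance \cite{HL}. We need two cases in which a fort supports an eigenvector of a matrix with zero diagonal.

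\begin{lemma}
\label{forts}Let $S$ be a strong driver set and $F$ a fort that is disjoint from $S$. Then $G[F]$ has at least one edge and at least one isolated vertex.
\end{lemma}

\begin{proof}
If $G[F]$ has no edges, put $\lambda =0$ and $v_{i}=1$ for $i\in F$. If $G[F]$ has no isolated vertices, let $d_{i}$ be the degree of $i$ in $G[F]$ and put $\lambda =1$, $v_{i}=\sqrt{d_{i}}$ for $i\in F$, and $x_{ij}=1/\sqrt{d_{i}d_{j}}$ on the edges of $G[F]$. In both cases put $v_{i}=0$ outside $F$. Then (\ref{row}) holds at every $i\in F$.

A vertex $i\notin F$ with a neighbour in $F$ has at least two, so the edges from $i$ to $F$ can be given non-zero weights with $\sum_{j\in N(i)\cap F}x_{ij}v_{j}=0$. Different vertices $i$ involve different edges. Give all remaining edges weight $1$. We obtain a matrix in $\Sym_{0}(G)$ with an eigenvector that vanishes on $S$, a contradiction.
\end{proof}

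The next lemma extracts two forcing sequences from a strong driver set. The first comes from loop forcing, and the sets $S_{i}$ are of the kind used to compare forcing numbers with path-width \cite{Barioli2013}.

\begin{lemma}
\label{structure}Let $S$ be a strong driver set of size $k$. There are an independent set $T=\{t_{1},\ldots ,t_{r}\}$ and forcing sequences
\begin{equation*}
u_{1}\rightarrow w_{1},\ldots ,u_{m}\rightarrow w_{m}\qquad \text{and}\qquad p_{1}\rightarrow t_{1},\ldots ,p_{r}\rightarrow t_{r},
\end{equation*}
with all tails outside $T$, that have the following properties.

\begin{enumerate}
\item $V$ is the disjoint union of $S$, $\{w_{1},\ldots ,w_{m}\}$ and $T$.

\item Put $S_{0}=S$ and $S_{i}=(S_{i-1}\backslash \{u_{i}\})\cup \{w_{i}\}$. Then $u_{i}\in S_{i-1}$ and $|S_{i}|=k$ for $1\leq i\leq m$.

\item For each $t\in T$ there is an $i\in \{0,\ldots ,m\}$ with $N(t)\subseteq S_{i}$.
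\end{enumerate}
\end{lemma}

\begin{proof}
Run the zero forcing process from $S$ with one extra rule: a white vertex without white neighbours may be coloured black, and is then put into $T$. All vertices become black, since otherwise the final white set would be a fort without isolated vertices, contrary to Lemma \ref{forts}. Let $u_{i}\rightarrow w_{i}$ be the ordinary forces in chronological order. They form a forcing sequence and property 1 holds.

A vertex has no white neighbours when it is put into $T$. Hence $T$ is independent and no vertex of $T$ ever forces. A vertex forces at most once, so $S_{i}$ consists of the black vertices outside $T$ that have not yet forced, just after the $i$-th force. This gives property 2. Suppose that $t$ is put into $T$ after exactly $i$ ordinary forces. Its neighbours are black and outside $T$. None of them has forced, because $t$ was white until now. This gives property 3.

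Finally, by Lemma \ref{forts} no subset of $T$ is a fort. If $t_{1},\ldots ,t_{i-1}$ have been chosen and $T'=T\backslash \{t_{1},\ldots ,t_{i-1}\}$ is not empty, then some vertex $p_{i}$ has exactly one neighbour in $T'$, which we call $t_{i}$. We have $p_{i}\notin T$ because $T$ is independent, and the arcs $p_{i}\rightarrow t_{i}$ form a forcing sequence.
\end{proof}

Since $m+r=n-k$, the longer of the two sequences shows that $Z(G)\leq (n+k)/2$. To improve on this we insert a part of the first sequence into the second.

\begin{lemma}
\label{merge}In the situation of Lemma \ref{structure} we have $f(G)\geq r+\frac{m}{2k}$.
\end{lemma}

\begin{proof}
For $1\leq s\leq m$ let
\begin{equation*}
J_{s}=\{i\in \{0,\ldots ,m\}\mid u_{s}\in S_{i}\text{ or }w_{s}\in S_{i}\}.
\end{equation*}
The indices $i$ with $u_{s}\in S_{i}$ form an interval ending at $s-1$, and those with $w_{s}\in S_{i}$ form an interval starting at $s$. So $J_{s}$ is an interval. Each of the $k$ vertices of $S_{i}$ lies on at most two arcs $u_{s}\rightarrow w_{s}$, hence $i$ belongs to at most $2k$ of the intervals $J_{s}$. By colouring the intervals greedily in the order of their left endpoints we divide them into $2k$ classes of pairwise disjoint intervals. Let $P\subseteq \{1,\ldots ,m\}$ index a largest class, so that $|P|\geq m/(2k)$.

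No $t\in T$ is adjacent to both $u_{s}$ and $w_{s'}$ with $s,s'\in P$. Indeed, property 3 would give an $i$ with $u_{s},w_{s'}\in S_{i}$. Then $i\in J_{s}\cap J_{s'}$, so $s=s'$, but no $S_{i}$ contains both $u_{s}$ and $w_{s}$.

Let $T'$ be the set of vertices of $T$ that are adjacent to some $u_{s}$ with $s\in P$. Concatenate the following three lists:
\begin{equation*}
\begin{array}{lll}
t_{i}\rightarrow p_{i} & \text{for }t_{i}\in T', & \text{with }i\text{ decreasing}, \\
u_{s}\rightarrow w_{s} & \text{for }s\in P, & \text{with }s\text{ increasing}, \\
p_{i}\rightarrow t_{i} & \text{for }t_{i}\in T\backslash T', & \text{with }i\text{ increasing}.
\end{array}
\end{equation*}
Each list is a forcing sequence by F1 and F2. For $t\in T'$ the set $N[t]$ contains no head of the second list by the previous paragraph, and no head of the third list because $T$ is independent. For $s\in P$ the set $N[u_{s}]$ contains no head of the third list by the definition of $T'$. So we have a forcing sequence of length $r+|P|$.
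\end{proof}

\begin{theorem}
\label{upper}If a graph $G$ with $n$ vertices has a strong driver set of size $k$, then
\begin{equation*}
Z(G)\leq \frac{n+k}{2}-\frac{n-k}{8k-2}.
\end{equation*}
\end{theorem}

\begin{proof}
Lemma \ref{merge} and the inequality $m\leq f(G)$ give
\begin{equation*}
n-k=\left( r+\frac{m}{2k}\right) +\left( 1-\frac{1}{2k}\right) m\leq \frac{4k-1}{2k}\,f(G).
\end{equation*}
Hence $f(G)\geq \frac{n-k}{2}+\frac{n-k}{8k-2}$, and (\ref{duality}) completes the proof.
\end{proof}

The usual way to prove that $Z(G)$ is large is to exhibit a matrix in $\Sym(G)$ of large nullity \cite{AIM}. That method cannot show that Theorem \ref{upper} is close to the truth.

\begin{proposition}
\label{nullity}If $G$ has a strong driver set of size $k$, then every $X\in \Sym(G)$ has nullity at most $(n+2k)/3$.
\end{proposition}

\begin{proof}
Let $\nu$ be the nullity. In the notation of Lemma \ref{structure} let $T_{0}$ be the set of $t\in T$ with $x_{tt}=0$. Following the colouring in the proof of that lemma, we see that a null vector which vanishes on $S\cup T_{0}$ vanishes everywhere. So $\nu \leq k+|T_{0}|$. The principal submatrix on $T_{0}\cup \{p_{i}\mid t_{i}\in T_{0}\}$ has the form
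\begin{equation*}
\left[
\begin{array}{cc}
0 & R \\
R^{T} & \ast
\end{array}
\right]
\end{equation*}
with $R$ triangular and invertible, so $\nu \leq n-2|T_{0}|$. Add twice the first inequality to the second.
\end{proof}

\section{Trees}

For a tree $G$ the number $Z(G)$ equals the path cover number \cite[Proposition 4.2]{AIM}. By a theorem of Johnson and Leal Duarte \cite{JLD} it is therefore given by
\begin{equation}
Z(G)=\max_{Q}\,(c(Q)-|Q|),  \label{delta}
\end{equation}
where $Q$ ranges over the sets of vertices whose deletion leaves a disjoint union of paths, and $c(Q)$ is the number of these paths. An isolated vertex counts as a path.

\begin{theorem}
\label{trees}Let $k\geq 1$ and $n\geq k+2$. The maximum of $Z(G)$ over all trees with $n$ vertices and a strong driver set of size $k$ is equal to $k+\left\lfloor \frac{n-k}{4}\right\rfloor$.
\end{theorem}

\begin{proof}
Let $S$ be a strong driver set of size $k$ and let $Q$ attain the maximum in (\ref{delta}). Put $q=|Q|$, and suppose that $G-Q$ consists of $c_{1}$ isolated vertices and $c_{2}$ longer paths. By scaling the weights, as in \cite[Section 5]{Maks}, we can choose $X\in \Sym_{0}(G)$ such that the block of each longer path has the eigenvalue $1$. Take one corresponding eigenvector for each of these blocks and extend it by zeros. A linear combination of these $c_{2}$ vectors satisfies $X\mathbf{v}=\mathbf{v}$ as soon as it satisfies the $q$ equations at $Q$. So there is a space of such vectors of dimension at least $c_{2}-q$, and by the PBH test $S$ has at least $c_{2}-q$ vertices on the longer paths. The same argument with the eigenvalue $0$ shows that $S$ contains at least $c_{1}-q$ of the isolated vertices.

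Thus $k$ is at least each of $c_{1}-q$, $c_{2}-q$ and their sum. It follows that $\gamma =Z(G)-k=c_{1}+c_{2}-q-k$ satisfies $\gamma \leq c_{2}$ and $\gamma \leq q$. Hence
\begin{equation*}
n\geq q+c_{1}+2c_{2}=Z(G)+2q+c_{2}\geq k+4\gamma ,
\end{equation*}
which proves the upper bound.

For the lower bound put $h=\lfloor (n-k)/2\rfloor \geq 1$. Take a path $a_{1},\ldots ,a_{h}$, attach a leaf $b_{i}$ to each $a_{i}$, and attach a set $S$ of $k$ further leaves to $a_{1}$. If $n-k$ is odd, attach one more vertex $z$ to some $y\in S$ and replace $y$ by $z$ in $S$.

Let $\mathbf{v}$ solve (\ref{row}) and vanish on $S$. If $z$ is present, the equation at $z$ gives $v_{y}=0$. In either case it follows that $\mathbf{v}$ vanishes at $a_{1}$. If $\lambda \neq 0$, the equations at $b_{1},a_{1},b_{2},a_{2},\ldots ,b_{h}$ show in turn that $\mathbf{v}$ vanishes at $b_{1},a_{2},b_{2},a_{3},\ldots ,b_{h}$. If $\lambda =0$, the equations at the $b_{i}$ show that $\mathbf{v}$ vanishes at all $a_{i}$, and then the equations at the $a_{i}$ show that it vanishes at all $b_{i}$. So $S$ is a strong driver set. Deleting the $a_{i}$ with $i$ odd leaves $k+h$ paths, hence $Z(G)\geq k+\lfloor h/2\rfloor =k+\lfloor (n-k)/4\rfloor$ by (\ref{delta}).
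\end{proof}

\section{Layered graphs}

To match Theorem \ref{upper} we need a graph in which the two sequences of Lemma \ref{structure} are about equally long and no forcing sequence is much longer. In view of Proposition \ref{nullity} we shall bound the forcing sequences directly. The graph is a chain of copies of the following building block.

Let $k\geq 1$ and let $U=\{u_{1},\ldots ,u_{k}\}$, $W=\{w_{1},\ldots ,w_{k}\}$ and $T=\{t_{1},\ldots ,t_{k}\}$ be disjoint sets. We divide $U$ into the groups
\begin{equation*}
U_{j}=\{u_{a}\mid \lceil a/6\rceil =j\},\qquad 1\leq j\leq \lceil k/6\rceil ,
\end{equation*}
and define $W_{j}$ and $T_{j}$ in the same way. All groups except possibly the last have six elements, and a group with an index outside this range is empty. We write $U_{\geq j}$ for the union of the $U_{i}$ with $i\geq j$, and use $W_{\leq j}$ and $T_{\leq j}$ similarly. Put
\begin{equation*}
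C_{j}=W_{j+1}\cup U_{\geq j+2}.
\end{equation*}

\begin{definition}
$\Gamma _{k}$ is the graph on $U\cup W\cup T$ with the following edges: all edges inside $U$ and inside $W$; the edges $\{u_{a},w_{a}\}$ and $\{t_{a},w_{a}\}$ for all $a$; and, for each $j$, all edges between $W_{j}$ and $U_{\geq j+1}$ and all edges between $T_{j}$ and $C_{j}$.
\end{definition}

For $j=\lceil a/6\rceil$ the neighbourhoods in $\Gamma _{k}$ are
\begin{equation}
\begin{array}{lll}
N(t_{a}) & = & \{w_{a}\}\cup W_{j+1}\cup U_{\geq j+2}, \\
N[u_{a}] & = & U\cup \{w_{a}\}\cup W_{\leq j-1}\cup T_{\leq j-2}, \\
N[w_{a}] & = & W\cup \{u_{a},t_{a}\}\cup U_{\geq j+1}\cup T_{j-1}.
\end{array}
\label{nbhd}
\end{equation}
In particular $N[t]$ is a clique for every $t\in T$. The idea is that zeros of an eigenvector spread from $U$ through the groups of $W$ in increasing order if $\lambda \neq 0$ and in decreasing order if $\lambda =0$. The next lemma shows that a forcing sequence gains only a bounded amount from combining the two routes.

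\begin{lemma}
\label{block}A forcing sequence of $\Gamma _{k}$ without arcs inside $U$ or inside $W$ has length at most $k+13$.
\end{lemma}

\begin{proof}
Since $U$ and $W$ are cliques, F3 shows that an arc from $U$ to $W$ and an arc from $W$ to $U$ cannot both occur. By F2 we may assume that no arc goes from $W$ to $U$. Then every arc either has exactly one end in $T$ or goes from $U$ to $W$. We say that an arc has \textit{index} $j$ if it has an end in $T_{j}$ or goes from $U$ to $W_{j}$. Let $e_{j}$ be the number of arcs of index $j$ minus $|W_{j}|$. We have to show that $\sum_{j}e_{j}\leq 13$.

By F4 every vertex of $T$ lies on at most one arc, at most one arc goes from $T_{j}$ to $C_{j}$, and at most one arc goes from $C_{j}$ to $T_{j}$. Call $j$ \textit{active} if some arc goes from $U$ to $W_{j}$. The tail of such an arc lies in $U_{\geq j}$. If $j$ is not active then $e_{j}\leq 0$. So we may assume that there is an active index, and we let $\rho$ be the largest one. We first prove three claims.

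\medskip

\noindent (a) \textit{If $j\leq \rho -2$, then at most one arc enters $T_{j}$, and its tail lies in $U_{\geq j+2}$.}

Let $u\rightarrow w$ be an arc from $U$ to $W_{\rho }$, so that $u\in C_{j}$. An arc $w'\rightarrow t$ from $W$ to $T_{j}$ would satisfy $t\in N[u]$ and $w\in N[w']$, contrary to F3. So every arc entering $T_{j}$ comes from $U_{\geq j+2}\subseteq C_{j}$.

\medskip

\noindent (b) \textit{If $j+1$ is active, then at most one arc leaves $T_{j}$, and its head lies in $W_{j+1}$.}

Let $u\rightarrow w$ be an arc from $U$ to $W_{j+1}$, so that $U\cup W_{j}\subseteq N[u]$. An arc $t\rightarrow y$ from $T_{j}$ to $U\cup W_{j}$ would satisfy $y\in N[u]$ and $w\in N[t]$, contrary to F3. So every arc leaving $T_{j}$ goes to $W_{j+1}\subseteq C_{j}$.

\medskip

\noindent (c) \textit{If $j+2$ and $j+3$ are active and an arc enters $T_{j}$, then some vertex of $W_{j+2}$ is not a head.}

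By (a) the arc is $u_{a}\rightarrow t$ with $u_{a}\in U_{\geq j+2}$. Every vertex of $U_{\geq j+2}$ is adjacent to $t$, so by F3 this arc precedes all arcs from $U$ to $W_{j+2}\cup W_{j+3}$. Hence both $W_{j+2}$ and $W_{j+3}$ contain the head of a later arc. It follows that neither $u_{a}$ nor the tail of an earlier arc is adjacent to all of $W_{j+2}$ or to all of $W_{j+3}$. In particular $u_{a}\in U_{j+2}$, and so $w_{a}\in W_{j+2}$.

Suppose that there is an arc $x\rightarrow w_{a}$. It precedes $u_{a}\rightarrow t$ by F3, so $x\notin U$. There are no arcs inside $W$, so $x\in T_{j+1}$ or $x=t_{a}\in T_{j+2}$. In the first case $x$ is adjacent to all of $W_{j+2}$ and in the second case to all of $W_{j+3}$. This contradiction proves (c).

\medskip

Now let $\{\alpha ,\ldots ,\beta \}$ be a \textit{run}, that is, a maximal interval of active indices. We divide the arcs with an index in the run into three classes:

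\begin{enumerate}
\item arcs with their head in $W_{\alpha }\cup \cdots \cup W_{\beta }$;

\item arcs that enter some $T_{j}$ with $\alpha \leq j\leq \beta -3$;

\item all other arcs.
\end{enumerate}

By (a) the second class has at most one arc for each $j$, and by (c) such an arc leaves a vertex of $W_{j+2}$ that is not a head. Since heads are distinct, the first two classes together contain at most $|W_{\alpha }|+\cdots +|W_{\beta }|$ arcs. So $e_{\alpha }+\cdots +e_{\beta }$ is at most the size of the third class.

By (b), an arc of the third class either goes from $T_{\beta }$ to $C_{\beta }$ or enters some $T_{j}$ with $\max \{\alpha ,\beta -2\}\leq j\leq \beta$. If $\beta <\rho$ then $\beta \leq \rho -2$, and (a) shows that there are at most $1+3$ such arcs. If $\beta =\rho$ then at most one of them enters $T_{\rho -2}$, and at most six have an end in each of $T_{\rho -1}$ and $T_{\rho }$. Therefore
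\begin{equation}
e_{\alpha }+\cdots +e_{\beta }\leq \left\{
\begin{array}{ll}
4 & \text{if }\beta <\rho , \\
13 & \text{if }\alpha <\beta =\rho , \\
6 & \text{if }\alpha =\beta =\rho .
\end{array}
\right.  \label{run}
\end{equation}

Suppose that there are $\ell$ runs. Each run other than the first is immediately preceded by an inactive index $j$ with $|W_{j}|=6$. If this index satisfies $j\leq \rho -2$, then by (a) and (b) at most two arcs have index $j$, and so $e_{j}\leq -4$. If the last run has at least two elements, this applies to all $\ell -1$ of these indices, and (\ref{run}) gives
\begin{equation*}
\sum_{j}e_{j}\leq 4(\ell -1)+13-4(\ell -1)=13.
\end{equation*}
If the last run is $\{\rho \}$, it applies to at least $\ell -2$ of them, and the sum is at most $4(\ell -1)+6-4(\ell -2)=10$.
\end{proof}

We now assemble the blocks. Let $1\leq k\leq n$ and put
\begin{equation*}
h=\left\lfloor \frac{n-k}{2}\right\rfloor ,\qquad \varepsilon =n-k-2h,\qquad p=\left\lceil \frac{h}{k}\right\rceil .
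\end{equation*}
Write $h=k_{1}+\cdots +k_{p}$ with $k_{i}=k$ for $i<p$ and $1\leq k_{p}\leq k$; the sum is empty if $h=0$. Start with a clique $L_{0}$ of size $k$. For $i=1,\ldots ,p$ add a copy of $\Gamma _{k_{i}}$ whose set $U$ is identified with $k_{i}$ vertices of $L_{i-1}$. Its sets $W$ and $T$ consist of new vertices and are denoted by $L_{i}$ and $T^{(i)}$. We call the cliques $L_{0},\ldots ,L_{p}$ the layers.

If $\varepsilon =0$ put $S=L_{0}$. If $\varepsilon =1$ attach a new leaf $z$ to a vertex $y\in L_{0}$ and put $S=(L_{0}\backslash \{y\})\cup \{z\}$. The resulting graph $G_{n,k}$ is connected and has $n$ vertices, and $|S|=k$.

\begin{lemma}
\label{strong}$S$ is a strong driver set for $G_{n,k}$.
\end{lemma}

\begin{proof}
Let $\mathbf{v}$ solve (\ref{row}) and vanish on $S$. If $\varepsilon =1$, the equation at $z$ gives $v_{y}=0$. So $\mathbf{v}$ vanishes on $S\cup L_{0}$. We use the neighbourhoods (\ref{nbhd}) throughout.

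Suppose that $\lambda \neq 0$. We treat the copies in the order $1,\ldots ,p$. When we reach a copy, $\mathbf{v}$ is known to vanish on its set $U$ and on all neighbours of $U$ outside the copy. Assume that $\mathbf{v}$ vanishes on $W_{\leq j-1}$. All neighbours of a vertex $t\in T_{\leq j-2}$ lie in $U\cup W_{\leq j-1}$, so the equation at $t$ gives $\lambda v_{t}=0$ and hence $v_{t}=0$. For $u_{a}\in U_{j}$ the equation at $u_{a}$ now shows that $\mathbf{v}$ vanishes at $w_{a}$. By induction on $j$ it vanishes on $W$, and by the equations at $T$ it then vanishes on the whole copy.

Suppose that $\lambda =0$. We again treat the copies in the order $1,\ldots ,p$. If $\mathbf{v}$ vanishes on $U$ and on $W_{j+1}$, then the equation at $t_{a}\in T_{j}$ shows that it vanishes at $w_{a}$. By downward induction on $j$ it vanishes on $W$. Thus $\mathbf{v}$ vanishes on all layers. Next we treat the copies in the order $p,\ldots ,1$. When we reach copy $i$, $\mathbf{v}$ is known to vanish on all neighbours of $L_{i}$ outside $T^{(i)}$. If it vanishes on $T_{j-1}$, then the equation at $w_{a}\in W_{j}$ shows that it vanishes at $t_{a}$. By induction on $j$ it vanishes on $T^{(i)}$.

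In both cases $\mathbf{v}=\mathbf{0}$.
\end{proof}

\begin{theorem}
\label{lower}For all $1\leq k\leq n$ the connected graph $G_{n,k}$ has $n$ vertices, a strong driver set of size $k$, and
\begin{equation*}
Z(G_{n,k})\geq \frac{n+k}{2}-\frac{7n}{k}-\frac{17}{2}.
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma \ref{strong} only the inequality remains to be proved. By F4 a forcing sequence has at most $p+1$ arcs inside the layers, and at most $\varepsilon$ arcs on the edge $\{y,z\}$. Every other arc belongs to one of the copies. These are induced subgraphs, so by F1 and Lemma \ref{block} copy $i$ contains at most $k_{i}+13$ such arcs. Since $h+\varepsilon \leq (n-k+1)/2$ and $p\leq (n+k)/(2k)$, we obtain
\begin{equation*}
f(G_{n,k})\leq h+\varepsilon +14p+1\leq \frac{n-k}{2}+\frac{7n}{k}+\frac{17}{2}.
\end{equation*}
Now apply (\ref{duality}).
\end{proof}

Let $z(n,k)$ be the largest zero forcing number of a graph with $n$ vertices and a strong driver set of size $k$. For $1\leq k\leq n/2$, Theorems \ref{upper} and \ref{lower} give
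\begin{equation*}
\frac{n}{16k}\leq \frac{n+k}{2}-z(n,k)\leq \frac{12n}{k}.
\end{equation*}
In particular, for each $\delta >0$ there are arbitrarily large graphs on which a driver set of type II with $O(1/\delta )$ vertices replaces a minimum zero forcing set with at least $(\frac{1}{2}-\delta )n$ vertices, and the order $1/\delta$ cannot be reduced as $\delta \rightarrow 0$. Finally we optimize over $k$.

\begin{theorem}
\label{gap}For every $n\geq 1$,
\begin{equation*}
\frac{n}{2}-\sqrt{14n}-9\ \leq \ \max_{G}\,\bigl(Z(G)-D_{0}(G)\bigr)\ \leq \ \frac{n}{2}-\frac{\sqrt{4n-1}}{4},
\end{equation*}
where the maximum is taken over all graphs, or over all connected graphs, with $n$ vertices.
\end{theorem}

\begin{proof}
Put $k=D_{0}(G)$. Theorem \ref{upper} and the inequality of the arithmetic and geometric means give
\begin{equation*}
Z(G)-k\leq \frac{n}{2}-\frac{1}{8}\left( (4k-1)+\frac{4n-1}{4k-1}\right) \leq \frac{n}{2}-\frac{\sqrt{4n-1}}{4}.
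\end{equation*}
The lower bound is negative for $n<14$, and then holds because $D_{0}(G)\leq Z(G)$. For $n\geq 14$ take $k=\lceil \sqrt{14n}\,\rceil \leq n$. By Theorem \ref{lower},
\begin{equation*}
Z(G_{n,k})-D_{0}(G_{n,k})\geq \frac{n}{2}-\frac{k}{2}-\frac{7n}{k}-\frac{17}{2}\geq \frac{n}{2}-\sqrt{14n}-9,
\end{equation*}
as required.
\end{proof}

\end{document}
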